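# Simplicial Cones of Nearly Linear Critical-Value Capacity

Claude

*Autonomous unpublished manuscript*

The critical-value capacity of a convex cone is the largest number of critical values that a linear form can have on its spherical section. Seeger proved that an orthant of dimension $n$ has capacity $2^n-1$ and asked whether every simplicial cone does. We construct simplicial cones of capacity $O(n\log n)$. This order is optimal among cones with a strictly totally positive Gram matrix, and optimal up to the logarithmic factor among all simplicial cones. The same construction gives simplices with $n$ vertices in which every interior point lies on only $O(n\log n)$ normals to the boundary. By contrast, any two simplicial cones of dimension $n$ admit a bilinear form with exponentially many critical values.

*Keywords:* Simplicial cone, critical value, complementarity problem, total positivity, concurrent normals.

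*2020 Mathematics Subject Classification:* 15B48, 52A20, 90C26, 90C33.

## 1. Introduction

Let $K$ be a nonzero closed convex cone in a Euclidean space $E$, with dual cone $K^*$, and let $y\in E$. A critical point of the problem
$$\min\{\langle y,x\rangle : x\in K,\ \|x\|=1\}$$
is a unit vector $x\in K$ such that $y-\langle y,x\rangle x\in K^*$. The corresponding numbers $\langle y,x\rangle$ form the set $\mathrm{LCV}(y,K)$ of critical values. Seeger [10] defined the *critical-value capacity*
$$\mathfrak a(K)=\sup_{y\in E}\operatorname{card}[\mathrm{LCV}(y,K)].$$
He showed that the capacity of a pointed polyhedral cone is at most its number of nonzero faces. For a simplicial cone of dimension $n$ this number is $2^n-1$, and it is attained when the generators are orthogonal. He left open whether it is attained for every simplicial cone. Behind this question is a broader one: how much of the facial structure of a cone must show up in its critical values?

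Two lines of work are close to this problem. Kelly, Murty and Watson [2] and Morris and Lawrence [3] studied vectors whose projection onto the span of each face of a simplicial cone lies in the relative interior of that face. Such vectors need not exist. The second line concerns concurrent normals. Nasonov, Panina and Siersma [7] proved that every $d$-polytope has an interior point on at least $2d+2$ normals to its boundary. Nasonov and Panina raised this to $2d+4$ for generic simple polytopes with $d\ge3$, cf. [5]. For generic simplices in dimensions three and four, the sharp bounds are $10$ and $14$, cf. [4, 6]. We know of no published example, in either setting, with a subexponential count in high dimension.

Our main result shows that the count can be nearly linear.

**Theorem 1.1.** *For every $n\ge2$ there are numbers $1=t_1<\dots<t_n<2$ with the following properties. Let $g_1,\dots,g_n$ be a basis of $E$ with $\langle g_i,g_j\rangle=1/(t_i+t_j)$.*

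(a) *Each of the $2^n$ cones $K=\operatorname{cone}\{\pm g_1,\dots,\pm g_n\}$, with one sign chosen for each generator, satisfies $\mathfrak a(K)\le46\,n\log_2(2n)$.*

(b) *Let $\Delta=\operatorname{conv}\{t_1g_1,\dots,t_ng_n\}$. For every $y\in E$, at most $46\,n\log_2(2n)$ points $p\in\Delta$ satisfy $\langle y-p,v-p\rangle\ge0$ for all $v\in\Delta$. In particular, no relative interior point of this $(n-1)$-simplex lies on more than $46\,n\log_2(2n)$ normals to its boundary.*

The bound is below $2^n-1$ for $n\ge12$, so Seeger's question has a negative answer. The $t_i$'s come from a compactness argument and are not explicit.

A matrix is *strictly totally positive* if all its minors are positive. The Cauchy matrix of Theorem 1.1 is a classical example, cf. [9]. The next result shows that the logarithm cannot be removed in this class.

**Theorem 1.2.** *If the generators of an $n$-dimensional simplicial cone $K$ have a strictly totally positive Gram matrix, then $\mathfrak a(K)\ge\frac{n+1}{2}\log_2(n+1)$.*

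Thus the least capacity of such a cone is $\Theta(n\log n)$. For arbitrary simplicial cones, Proposition 1.4 places the least capacity between $2n-1$ and $46\,n\log_2(2n)$. This determines its growth exponent, but leaves a logarithmic gap that we do not close.

### 1.1. On critical values and complementarity

Let $K$ be generated by a basis of $E$ with Gram matrix $G$. Given $y$, let $b$ be the vector of its inner products with the generators. Consider the system
$$x\ge0,\qquad z=b-Gx\ge0,\qquad x^\top z=0. \tag{1}$$
If $p$ is the vector with coordinates $x$, then (1) says that $K\ni p\perp(y-p)\in K^*$. In that case $p$ is the projection of $y$ onto the span of the generators indexed by the support of $x$. Hence there are at most $2^n$ solutions.

A solution is *strict* if all entries of $x+z$ are positive. A strict solution persists, with the same support, under small changes of $b$. Let $N(G)$ and $\nu(G)$ be the largest numbers of solutions and of strict solutions as $b$ varies. Exchanging $x$ and $z$ shows that $\nu(G^{-1})=\nu(G)$.

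**Proposition 1.3.** *One has $\nu(G)-1\le\mathfrak a(K)\le N(G)+2$.*

**Proof.** The positive critical values are the norms $\|p\|$ of the nonzero solutions. If a critical point $x$ has value $\sigma<0$, then $-\sigma x$ is the projection of $-y$ onto $K$. So there is at most one negative critical value, and the upper bound follows. Projections onto distinct subspaces have distinct norms at a generic $y$. A small perturbation of $y$ therefore gives the lower bound. □

The next argument is a conic version of the inscribed-sphere argument in [7].

**Proposition 1.4.** *Every $n$-dimensional simplicial cone satisfies $\mathfrak a(K)\ge2n-1$.*

**Proof.** Take unit generators and $b=(1,\dots,1)^\top$. The empty set and the $n$ singletons support strict solutions. Choose a spanning tree on $\{1,\dots,n\}$ of maximal weight for the weights $G_{ij}$. If $\{i,j\}$ is one of its edges and $k\ne i,j$, then $\min\{G_{ik},G_{jk}\}\le G_{ij}$. Hence $G_{ik}+G_{jk}<1+G_{ij}$, and $x_i=x_j=1/(1+G_{ij})$ defines a strict solution. Thus $\nu(G)\ge2n$. □

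## 2. The totally positive case

We use two classical facts about a strictly totally positive matrix $G$, cf. Pinkus [9, Chapters 1 and 3].

- The matrix with entries $(-1)^{i+j}(G^{-1})_{ij}$ is strictly totally positive.
- If $\xi\ne0$, then $S^+(G\xi)\le S^-(\xi)$. Here $S^-$ counts sign changes after deleting zeros, and $S^+$ is the largest number of sign changes obtainable by giving signs to the zeros.

The *width* of a set of indices is the least number of pairs $\{i,i+1\}$ that cover it. The solutions in the next lemma are analogues of the principal representations of moment theory [1].

**Lemma 2.1.** *Let $G$ be a strictly totally positive Gram matrix and $b=Gx$ with $x\ge0$. For each integer $r\ge0$ smaller than the width of the support of $x$, system* (1) *has a strict solution whose support has width $r$.*

**Proof.** For $r=0$, take the zero solution. Let $r\ge1$, and let $y$ have coordinates $x$. Choose a nearest point to $y$ in the union of the faces whose index sets have width at most $r$. Let $\hat x$ be its coordinate vector, $J$ its support, and $z=G(x-\hat x)$.

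By minimality, $z$ vanishes on $J$, and $z_i\le0$ whenever $J\cup\{i\}$ has width at most $r$. Since $x^\top z=(x-\hat x)^\top G(x-\hat x)>0$, some entry of $z$ is positive. It follows that $J$ has width exactly $r$.

Split $J$ into maximal blocks of consecutive indices. Their lengths $l$ satisfy $\sum2\lceil l/2\rceil=2r$, and $z_i\le0$ at each neighbor of a block of odd length. Let $k$ be the number of odd blocks containing $1$ or $n$. Since $x-\hat x$ is nonnegative off $J$, we have $S^-(x-\hat x)\le2r-k$.

Suppose that $z_i\le0$ for some $i\notin J$. Give the sign minus to all such entries, and alternating signs to the entries of each block. An interior odd block yields $l+1$ sign changes, and every other block yields at least $l$. Both signs occur off $J$, so some two successive indices outside $J$ have opposite signs. They enclose an even, possibly empty, block, which yields one more change. Thus $S^+(z)\ge2r-k+1$, a contradiction. Hence $z$ is positive off $J$. □

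**Proof of Theorem 1.2.** Let $\nu_n$ be the least value of $\nu(G)$ over strictly totally positive Gram matrices of order $n$, and set $\nu_0=1$. We claim that
$$\nu_n\ge\nu_{\lfloor n/2\rfloor}+\nu_{\lceil n/2\rceil-1}+\lfloor n/2\rfloor. \tag{2}$$

*Step 1:* Let $I$ be the set of indices with the parity of $n$, and $I'$ its complement. The vector $G^{-1}e_n$ is positive on $I$ and negative on $I'$. Write it as $x-x'$, where $x,x'\ge0$ have supports $I,I'$, and set $b=Gx$. Then $x$ solves (1) with $z=0$, and $x'$ solves (1) with $z=e_n$.

Replace $b$ by $b+\varepsilon G\eta$ with $\varepsilon>0$ small. Near $x$, elimination of the variables in $I$ leaves a system of the form (1) on $I'$. Its matrix is the Schur complement $G/I$, and its right-hand side is $\varepsilon(G/I)\eta_{I'}$. Near $x'$, elimination of the variables in $I'$ leaves a system on $I\setminus\{n\}$. Its matrix and right-hand side are the restrictions of $G/I'$ and $\varepsilon(G/I')\eta_I$ to that set. The two right-hand sides can be prescribed independently, up to the factor $\varepsilon$.

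The inverse of the first matrix is the principal submatrix of $G^{-1}$ on $I'$. The inverse of the second is the principal submatrix, on $I\setminus\{n\}$, of the inverse of the leading block of $G$ of order $n-1$. In both cases the indices have a common parity, so both inverses are strictly totally positive. A suitable $\eta$ therefore gives $\nu_{\lfloor n/2\rfloor}$ strict solutions near $x$ and $\nu_{\lceil n/2\rceil-1}$ strict solutions near $x'$.

*Step 2:* The supports of these solutions contain $I$ or $I'$, so they have width at least $\lfloor n/2\rfloor$. Lemma 2.1 supplies $\lfloor n/2\rfloor$ strict solutions of smaller width, and these survive the perturbation. This proves (2).

Put $k_1=\lfloor n/2\rfloor+1$, $k_2=\lceil n/2\rceil$ and $k=k_1+k_2=n+1$. By induction and convexity,
$$\nu_n\ge1+k_1+\tfrac{k_1}{2}\log_2k_1+\tfrac{k_2}{2}\log_2k_2\ge1+\tfrac k2\log_2k.$$
Proposition 1.3 completes the proof. □

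## 3. Chains of rational functions

For a Cauchy matrix, the solutions of (1) can be encoded by rational functions. We introduce a class of families of such functions that is stable when two poles merge.

A *node* is a number in $[1,2)$. Let $\Theta=\{0\}\cup[1,\infty]$. For a finite set $T$ of nodes and $\theta\in\Theta$, let $V_\theta(T)$ be the space of functions
$$s(t)=\frac{x_0}{t}+\sum_{j\in T}\frac{x_j}{t+j}\qquad\text{with}\qquad\sum_{j\in T}\frac{x_j}{j}=\theta x_0.$$
For $\theta=\infty$, the constraint is read as $x_0=0$. We write $x_j(s)$ for the coefficients. Cones will correspond to $\theta=\infty$ and simplices to $\theta=0$.

**Lemma 3.1.** *Let $s\in V_\theta(T)$ be nonzero, with $x_j(s)s(j)\ge0$ for all $j\in T$. If $s$ vanishes at $a=\max T$, then $x_a(s)s'(a)>0$.*

**Proof.** Comparison of principal parts gives
$$s(t)s(-t)=-\frac{x_0^2}{t^2}+\sum_{j\in T}\frac{2j\,x_j\,s(j)}{j^2-t^2}.$$
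The term $j=a$ vanishes, and not all terms do. As $t\to a$, the right side has a negative limit and the left side tends to $-x_as'(a)$. □

**Definition 3.2.** Let $A$ be a finite set of nodes and $\omega$ a node larger than all of them. A *chain* on $(A,\omega)$ is a nonempty finite set $S\subset V_\theta(A\cup\{\omega\})$, for some $\theta\in\Theta$, together with signs $\sigma_j=\pm1$ and reals $\alpha_j,\beta_j$ for $j\in A$, such that:

(i) for $s\in S$ and $j\in A$, the numbers $X_j(s)=\sigma_j(x_j(s)-\alpha_j)$ and $Z_j(s)=\sigma_j(\beta_j-s(j))$ are nonnegative and have product zero;

(ii) any two of the points $\pi(s)=(x_\omega(s),s(\omega))$, $s\in S$, are comparable in the componentwise order of $\mathbb R^2$;

(iii) no two distinct elements of $S$ differ by a multiple of $1/t$.

Condition (iii) is automatic unless $\theta=0$. The *state* of $j$ at $s$ is the sign of $X_j(s)-Z_j(s)$, an element of $\{-1,0,1\}$.

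The difference of two elements of $S$ satisfies the inequalities in Lemma 3.1. Hence $\pi$ is injective, and it orders $S$ totally. A *line* will always mean a horizontal or vertical line of $\mathbb R^2$, and $s$ lies on it if $\pi(s)$ does. The points of $S$ on a line form an interval of $S$.

Translations and positive dilations preserve chains. Passing from $S$ to $-S$ reverses the order and all signs, and preserves the states. A chain with $A\ne\emptyset$ is *normalized* if its largest node has sign $+1$.

A node $i\in A$ is *idle* on a subset $C\subset S$ if it has the same nonzero state throughout $C$. An idle node can be removed as follows. Translate $C$ so that it contains $0$. If the state is $-1$, then $x_i=0$ on $C$, and we drop $i$. If the state is $1$, then all functions in $C$ vanish at $i$. We multiply them by $(t+i)/(t-i)$, as in the classical Schur algorithm. This replaces $\theta$ by $\theta+2/i$ and the pair $(x_j,s(j))$ by
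$$\Big(\frac{j-i}{j+i}\,x_j,\ \frac{j+i}{j-i}\,s(j)\Big). \tag{3}$$
In both cases $C$ becomes a chain on $(A\setminus\{i\},\omega)$ with the same order, states and collinearities. Only the signs of nodes smaller than $i$ can change.

**Lemma 3.3.** *Suppose that all nodes of $A$ have state $0$ at a point $o$ of a chain $S$. Then:*

(a) *no line contains more than two points, and a line through $o$ contains no other point;*

(b) *if $S$ is normalized, then $o$ is its last point;*

(c) *if $a'<a$ are the two largest nodes of $A$, then $a$ has state $-\sigma_{a'}\sigma_a$ at every $s\ne o$.*

**Proof.** Fix $s\ne o$, and put $R=s-o$ and $J=\{j\in A:X_j(s)>0\}$. The function $R$ vanishes on $J$, and its poles are among $0$, $-\omega$ and $-J$. The constraint defining $V_\theta$ gives
$$R(t)=\gamma\,\frac{t+\rho}{t(t+\omega)}\prod_{j\in J}\frac{t-j}{t+j},\qquad\rho=\Big(\theta+\frac1\omega+\sum_{j\in J}\frac2j\Big)^{-1},$$
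with $\gamma\ne0$. We have $0\le\rho<j$ for $j\in J$. Also $\rho<\omega$, because the case $\theta=0$, $J=\emptyset$ is excluded by (iii). Both coordinates of $\pi(s)-\pi(o)$ therefore have the sign of $\gamma$.

Let $n_j$ be the number of elements of $J$ larger than $j$. For $j\notin J$, the value $R(j)$ has the sign of $\gamma(-1)^{n_j}$. For $j\in J$, the coefficient $x_j(R)$ has the sign of $-\gamma(-1)^{n_j}$. By (i),
$$\sigma_j=-\operatorname{sgn}(\gamma)(-1)^{n_j}\quad\text{for all }j\in A.$$
This proves (b) and (c). It also determines $J$, apart from the membership of the smallest node. So all points other than $o$ lie on at most two straight lines of positive slope through $\pi(o)$, which proves (a). □

### 3.1. Merging two nodes

**Lemma 3.4.** *Let $A$ be a nonempty finite set of nodes, $a=\max A$, and $M\ge2$. If $\omega-a>0$ is small enough, then every normalized chain $S$ on $(A,\omega)$ with $2\le|S|\le M$ admits the following data:*

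- *a partition into consecutive intervals $C_1,\dots,C_q$ with $q\ge2$, called* clusters, *of which an initial segment (possibly empty or complete) are called* low *and the others* high;
- *a sign $\kappa$;*
- *a chain $\bar S=\{\bar s_1<\dots<\bar s_q\}$ on $(A\setminus\{a\},a)$ with signs $\kappa\sigma_j$, called the* quotient.

*These data have the following properties.*

(a) *A node with a nonzero state at $\bar s_k$ has that state throughout $C_k$.*

(b) *The node $a$ has state $-\kappa$ throughout the low clusters.*

(c) *The points $\bar s_k$ with $C_k$ high lie on one line.*

(d) *Let a line $\lambda$ meet $C_{k-1}$ and $C_k$. Call it* blocked at $C_k$ *if $C_k$ is high and $a$ is idle on $\lambda\cap C_k$, with state $\kappa$ in case $\lambda$ meets a low cluster. If $\lambda$ is not blocked at $C_k$, then $C_{k-1}$ is low and $\bar s_{k-1},\bar s_k$ lie on a line parallel to $\lambda$.*

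**Proof.** Suppose that there is a sequence of counterexamples with $\varepsilon=\omega-a\to0$. We pass to subsequences freely. In particular, we assume that $|S|$, the signs, the states and the collinearities are constant along the sequence, and that $\theta$ converges in $\Theta$.

*Step 1: The limit.* For $s\in S$, put
$$U=x_a+x_\omega,\qquad Y=\varepsilon x_\omega,\qquad F=s(a),\qquad D=\frac{s(\omega)-s(a)}{\varepsilon}.$$
Then
$$s(t)=\frac{x_0}{t}+\sum_{j<a}\frac{x_j}{t+j}+\frac{U}{t+a}-\frac{Y}{(t+a)(t+\omega)}.$$
Translate $S$ so that its first point is $0$. Rescale it so that the largest absolute value of the coefficients in this formula, over all $s\in S$, is $1$. We may assume that each point $s$ converges to a function $\hat s$. The limits are not all equal. We use hats for the limits of $U,Y,F,D$, so that $\hat F=\hat s(a)$ and $\hat D=\hat s'(a)$. The clusters will be the classes of points with equal limits.

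Write $X=X_a(s)$ and $Z=Z_a(s)$. Up to additive terms that do not depend on $s$,
$$x_\omega=U-X,\qquad s(\omega)/\varepsilon=D-Z/\varepsilon,\qquad Y=\varepsilon U-\varepsilon X,\qquad F=-Z. \tag{4}$$
We may assume that $\varepsilon X$ and $Z$ converge in $[0,\infty]$ for each point. By (4), these limits depend only on the cluster. Call a cluster high if both limits are zero, and low otherwise.

Suppose that $\lim Z>0$ at one point and $\lim\varepsilon X>0$ at another. Since $XZ=0$, formula (4) shows that the first point eventually has larger $x_\omega$ and smaller $s(\omega)$. This contradicts (ii). Set $\kappa=1$ if $\varepsilon X\to0$ at all points. Otherwise set $\kappa=-1$, in which case $Z\to0$ at all points. Property (b) follows.

*Step 2: The quotient.* If $\kappa=1$, then $\hat Y=0$ at all points. We set $\bar s=\hat s$, so that $\pi(\bar s)=(\hat U,\hat F)$. If $\kappa=-1$, then $\hat F=0$ at all points. We set $\bar s=\hat s\cdot(t+a)/(t-a)$, so that $\pi(\bar s)=(\hat Y/(2a),\,2a\hat D)$. In either case the functions $\bar s$ lie in a common space $V_{\bar\theta}(A)$ with $\bar\theta\in\Theta$.

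For $j<a$, the numbers $X_j,Z_j$ vary by bounded amounts over $S$. If one of them is unbounded along the sequence, then $j$ is idle on $S$. We then move $\alpha_j$ or $\beta_j$ to make that number bounded and bounded away from zero. Passing to the limit, and using (3) when $\kappa=-1$, gives (i) with signs $\kappa\sigma_j$, as well as (a).

For the difference of two points,
$$\Delta U\,\Delta F+\Delta Y\,\Delta D=\Delta x_a\,\Delta s(a)+\Delta x_\omega\,\Delta s(\omega)\ge0.$$
One of the two terms on the left tends to zero, and the other gives (ii).

If (iii) failed for $\bar S$, then $\kappa=1$, eventually $\theta=0$, and some difference $R$ of two points would tend to $c/t$ with $c\ne0$. All values of $R$ at the nodes would then have the sign of $c$, so $c\,x_j(R)\ge0$ for all $j\in A\cup\{\omega\}$. Since $\sum x_j(R)/j=0$, all these coefficients would vanish. This contradicts (iii) for $S$. Thus $\bar S$ is a chain.

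All high clusters have the same $\hat Y$ and the same $\hat F$, which gives (c).

*Step 3: Order and lines.* It remains to show that the order of $\bar S$ agrees with that of $S$, and to prove (d). There are three cases.

Consider two low clusters. There $X=0$ if $\kappa=1$, and $Z=0$ if $\kappa=-1$. By (4), after a translation and positive rescalings of the two axes, $\pi(s)$ converges to $\pi(\bar s)$. Order and collinearity pass to the limit, as required.

Consider two high clusters. Lemma 3.1, applied to the difference of their limits, gives $\Delta\hat U\,\Delta\hat D>0$. Let $s_2$ belong to the cluster with the larger $\hat U$ and $\hat D$, which is the later one in $\bar S$. Let $s_1$ belong to the other cluster. By (4), eventually
$$x_\omega(s_2)\le x_\omega(s_1)\ \Rightarrow\ X_a(s_2)>0,\qquad s_2(\omega)\le s_1(\omega)\ \Rightarrow\ Z_a(s_2)>0.$$
The two conclusions are incompatible, so $s_1<s_2$. Moreover, if $s_1$ and $s_2$ share a vertical (respectively, horizontal) line, then $a$ has state $1$ (respectively, $-1$) at $s_2$.

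Consider finally a low point $s_1$ and a high point $s_2$. If $\kappa=1$, then $\hat F$ is strictly smaller at $s_1$. So $s_1$ comes first in both orders, and a common line must be vertical. If the state of $a$ at $s_2$ is not $1$, then $X=0$ at both points, and on a common line they have the same $U$. If $\kappa=-1$, then $\hat Y$ is strictly smaller at $s_1$, and a common line must be horizontal. If the state of $a$ at $s_2$ is not $-1$, then $Z=0$ at both points, and on a common line they have the same $D$.

These three cases show that the clusters are intervals in the required order, and they give (d). So the data exist for small $\varepsilon$, a contradiction. □

## 4. Counting the points of a chain

Fix $n$ and put $M=2^n$. Choose $1=t_1<\dots<t_n<2$ successively, so that all nodes after $t_k$ are close enough to $t_k$ for Lemma 3.4 to apply to every $A\subset\{t_1,\dots,t_k\}$ with largest element $t_k$. From now on, chains use only these nodes and have at most $M$ points. Each chain is normalized before Lemma 3.4 is applied to it. We write $[P]$ for $1$ if the statement $P$ holds and for $0$ otherwise.

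A cluster is *proper* if it has at least two points, and *active* if $a$ is not idle on it. Active clusters are high. We regard $C_k$ as a chain by removing idle nodes. We keep exactly the nodes with state $0$ at $\bar s_k$, together with $a$ if $C_k$ is active.

### 4.1. Frames and weights

A *run* is a nonempty interval of a chain that lies on a line. A *frame* is a finite family of runs, with repetitions allowed, that covers the chain and in which no two members contain the same pair of consecutive points. For a framed chain with at least two points, define
$$\mu(S)=|A|+\#\{\text{runs}\}-2,$$
$$w(s)=\#\{\text{nodes of state }0\text{ at }s\}+\#\{\text{runs containing }s\}-1.$$
For a one-point cluster, we set $\mu(\{s\})=w(s)$.

Each cluster inherits a frame by intersection, and its points keep their weights $w$. At most one run meets both $C_{k-1}$ and $C_k$. If there is one and its line is blocked at $C_k$, we say that the run is blocked at $C_k$, and that $C_k$ is *blocked*. A cluster is *tight* if it is blocked and active. A tight cluster is proper.

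The *image* of a run consists of the points $\bar s_k$ such that the run meets $C_k$ and is not blocked there. By Lemma 3.4(d), the image is a run of $\bar S$. It is a singleton if the run has no low point. We frame $\bar S$ by the images of all runs, together with the *top run* formed by the high $\bar s_k$'s, if there are any.

**Lemma 4.1.** *One has $\mu(\bar S)\le\mu(S)$ and $\mu(C_k)\le w(\bar s_k)$. The second inequality is strict if $C_k$ is proper and not tight.*

**Proof.** The quotient loses one node and gains at most one run. If $C_k$ is proper, a direct count gives
$$w(\bar s_k)-\mu(C_k)=1+[\text{high}]-[\text{blocked}]-[\text{active}].$$
For a one-point cluster, the difference is at least $[\text{high}]-[\text{blocked}]-[\text{active}]$. This is nonnegative, since such a cluster is not tight. □

Start from a framed chain $S_0$ with at least two points. We build a tree in which the children of a chain with $A\ne\emptyset$ are its quotient and its proper clusters. The tree is finite, because a child has fewer nodes or fewer points. Its leaves $L$ have $A=\emptyset$. Since $|S|-1=(|\bar S|-1)+\sum_k(|C_k|-1)$, we get
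$$|S_0|-2=\sum_{\text{leaves}}(|L|-2)+\#\{\text{proper clusters in the tree}\}. \tag{50}$$
By Lemma 3.3(a), all runs of a leaf are singletons. Hence
$$\mu(L)-\sum_{s\in L}w(s)=|L|-2. \tag{51}$$
Lemma 4.1 and induction give $\sum_{s\in S}w(s)\le\mu(S)$ for every chain in the tree.

We now choose a *base point* $o(S)$ in each chain, in the manner of a heavy-path decomposition [11]. In a leaf, it is a point of largest weight. In any other chain, the cluster corresponding to $o(\bar S)$ is called *central*, and $o(S)$ is the base point of that cluster, or its only point. The other proper clusters are *side clusters*.

A *head* is either $S_0$ or a side cluster. The *spine* of a head consists of the head and all chains reached from it by passing to quotients and to proper central clusters. Put
$$u(S)=\mu(S)-w(o(S)),\qquad H(S)=W(\mu(S))-\sum_{s\in S}W(w(s)),$$
where $W(t)=t\log_2(2t)$ and $W(0)=0$. Both quantities vanish on one-point clusters.

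**Lemma 4.2.** *The number $H(S_0)$ is an upper bound for each of*
$$\sum_{\text{heads}}u(S)\qquad\text{and}\qquad\sum_{\text{leaves}}(|L|-2)+\#\{\text{proper clusters that are not tight}\}.$$

**Proof.** In a leaf, every point other than the base point has $w(s)\le\mu/2$. If $\mu>0$, this and (51) give
$$H(L)=\sum_{w(s)>0}w(s)\log_2\frac{\mu}{w(s)}+\Big(\mu-\sum_sw(s)\Big)\log_2(2\mu)\ge u(L)\ge|L|-2.$$
If $\mu=0$, then $H(L)=u(L)=|L|-2=0$. For any other chain, with central cluster $C$ and $\bar o=o(\bar S)$, we have
$$H(S)=H(\bar S)+\sum_kH(C_k)+\big(W(\mu(S))-W(\mu(\bar S))\big)+\sum_k\big(W(w(\bar s_k))-W(\mu(C_k))\big),$$
$$u(S)=u(\bar S)+u(C)+\big(\mu(S)-\mu(\bar S)\big)+\big(w(\bar o)-\mu(C)\big).$$
The increments of $W$ on the nonnegative integers are at least $1$. By Lemma 4.1 and induction, $H(S)$ is at least $u(S)$ plus the sum of $u$ over the heads strictly below $S$. This gives the first bound. Summing the identity for $H$ over the tree gives the second. □

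### 4.2. Counting along a spine

**Lemma 4.3.** *Let a head have $u(S)=u$. The chains of its spine have altogether at most $u$ tight side clusters and at most $26u+9$ proper central clusters.*

**Proof.** For a chain $S$ of the spine, we write $o$ for its base point, $C$ for its central cluster, and $\bar o$ for the base point of $\bar S$.

*Step 1: Two invariants.* We declare certain runs *live*. In the head, all runs are live. In $C$, the live runs are the traces of the live runs of $S$. In $\bar S$, they are the top run and the images of the live runs that have a low point. By induction, the live runs cover each chain of the spine, and every other run is a singleton.

Let $d(S)$ be the number of nodes with nonzero state at $o$. Let $\ell(S)$ be the number of live runs that miss $o$, and put
$$e(S)=d(S)+\ell(S)-1.$$
By Lemma 3.3(a), $e(S)\ge0$. At the head, $e=u$. If $C=\{o\}$, we define $d(C)$ in the same way and set $\ell(C)=e(C)=0$. The choice of the nodes of $C$ gives
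$$d(S)=d(\bar S)+d(C)+[C\text{ is not active}]. \tag{52}$$

Let $f$ be the number of live runs that have no low point and miss $C$. Let $\chi=1$ if $C$ is low or if a run with a low point is blocked at $C$, and let $\chi=0$ otherwise. Then
$$\ell(\bar S)+\ell(C)\le\ell(S)-f+\chi.$$
Indeed, a live run that misses $C$ is counted once on the left if it has a low point, and not at all otherwise. A live run that meets $C$ is counted in $\ell(C)$ exactly when it is counted in $\ell(S)$. It is also counted in $\ell(\bar S)$ only if it has a low point and is blocked at $C$. The top run is counted only if $C$ is low.

Combining this with (52), we obtain
$$g:=e(S)-e(\bar S)-e(C)\ \ge\ f-\chi+[C\text{ is not active}]+[C\text{ is proper}]. \tag{53}$$
If $C$ is low or blocked, at least one of the last two terms equals $1$. Hence $g\ge f\ge0$. If a run with no low point is blocked at $C$, then $\chi=0$ and $g\ge f+1$. The sum of $g$ over the spine is at most $u$.

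*Step 2: Tight side clusters.* A tight cluster has a point outside the run blocked at it. A live run through that point starts in the cluster, so it has no low point. For a side cluster, this run either is counted by $f$, or meets $C$ and is blocked there by Lemma 3.4(d). The second case occurs for at most one run. Thus $S$ has at most $g$ tight side clusters, and the first assertion follows.

*Step 3: Quiet chains.* Call $S$ *quiet* if $d(S)\ge1$ and one of its children in the spine, called its *successor*, has the same $d$ and the same $e$. By (52) and (53), $C$ is then active, hence high, and $g=f=0$. There are three types:

- Type 0: $C=\{o\}$, $d(C)=0$, and the successor is $\bar S$.
- Type 1: $C$ is proper, $d(C)=0$, and the successor is $\bar S$.
- Type 2: $d(\bar S)=0$, $\ell(\bar S)=1$, and the successor is $C$, which keeps all the nodes and signs of $S$.

In types 0 and 1, the node $a$ has state $0$ at $o$. In types 1 and 2, formula (53) forces $\chi=1$. So a run $\lambda$ with a low point is blocked at $C$, and $a$ has state $\kappa$ on $\lambda\cap C$.

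Call a normalized chain *stuck* if its largest node has a nonzero state at its base point, or if some live run lies entirely after its base point. We prove four claims. Below, $a'$ denotes the second largest node of $S$.

(A) *A stuck quiet chain has type 2, and its successor is stuck.* This is clear if $a$ has a nonzero state at $o$. Otherwise, a live run lies after $o$. It has no low point, so it meets $C$ because $f=0$. This excludes type 0, and Lemma 3.3(b) excludes type 1. The trace of this run makes $C$ stuck.

(B) *The successor of a chain of type 2 does not have type 2.* In type 2, every live run with a low point has a live image that misses $\bar o$. Since $\ell(\bar S)=1$, the only such run is $\lambda$. Therefore, in a chain of type 2, the only live run through the first point carries both states $\pm1$ of $a$. But the first point of $C$ lies on the live run $\lambda\cap C$, where the state is constant.

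(C) *The successor of a chain of type 1 is stuck.* The node $a'$ exists because $d(\bar S)\ge1$. We may assume that it has state $0$ at $\bar o$. Then $a'$ and $a$ are the two largest nodes of $C$, and Lemma 3.3(c) gives $\kappa=-\sigma_{a'}$. So $a'$ has sign $-1$ in $\bar S$, and normalization reverses the order of $\bar S$. The image of $\lambda$ lay before $\bar o$, and now lies after it.

(D) *If $S$ has type 2 and $C$ has type 0, then the successor of $C$ is stuck.* Here $a$ has state $0$ at $o$, so $a'$ exists. Since $d(\bar S)=0$ and the low points of $\bar S$ precede $\bar o$, Lemma 3.3(b) gives $\kappa\sigma_{a'}=1$. The live run $\lambda\cap C$ has state $\kappa$, so it misses $o$. Now apply Lemma 3.4 to $C$. Since $f=0$ for $C$, this run has a low point. By Lemma 3.4(b), the sign attached to $C$ is $-\kappa$. Thus $a'$ has sign $-1$ in the quotient of $C$. After normalization, the image of this run lies after the base point.

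By (A) and (B), a succession of quiet chains that starts with a stuck chain has at most one member. By (B), (C) and (D), any succession of quiet chains therefore has at most two members after its first member of type 1 or 2. In particular, at most three of its members have a proper central cluster.

*Step 4: Proper central clusters.* Consider the chains of the spine with $d\ge1$. None of them is a leaf. Give each of them the value $2d-1+e\ge1$. A quiet chain passes its value to its successor. For any other such chain, (52) and (53) show that the values of its children with $d\ge1$ add up to strictly less than its own.

The head has $d\le u+1$, so its value is at most $3u+1$. Hence at most $3u+1$ chains with $d\ge1$ are not quiet. Each maximal succession of quiet chains leads to a different one of these. By Step 3, the number $B$ of proper central clusters of chains with $d\ge1$ satisfies $B\le4(3u+1)$.

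The rest of the spine consists of at most $B+1$ subtrees whose roots have $d=0$. The values of $e$ at these roots add up to at most $u$. By Lemma 3.3(a), such a root has at most $2\ell+1=2e+3$ points. By (50), applied to that root, there are at most $2e+1$ proper clusters below it. The total is therefore at most
$$B+2u+(B+1)\le26u+9.\qquad\square$$

**Proposition 4.4.** *A framed chain $S_0$ with at least two points satisfies $|S_0|\le46\,W(\mu(S_0))+11$.*

**Proof.** Write $H=H(S_0)$. By Lemmas 4.2 and 4.3, there are at most $H$ tight side clusters. Using Lemma 4.2 again,
$$\sum_{\text{leaves}}(|L|-2)+\#\{\text{side clusters}\}\le2H.$$
In particular, there are at most $2H+1$ heads. Lemma 4.3 bounds the number of proper central clusters by $26H+9(2H+1)$. Formula (50) gives $|S_0|\le46H+11$, and $H\le W(\mu(S_0))$. □

**Proof of Theorem 1.1.** For (a), let $K=\operatorname{cone}\{\sigma_1g_1,\dots,\sigma_ng_n\}$ and $y\in E$. To each solution $p=\sum x_jg_j$ of $K\ni p\perp(y-p)\in K^*$, attach the function
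$$s(t)=\sum_j\frac{x_j}{t+t_j}.$$
Since $s(t_j)=\langle p,g_j\rangle$, condition (i) of Definition 3.2 holds at all $n$ nodes, with $\alpha_j=0$ and $\beta_j=\langle y,g_j\rangle$. At the last node, it implies (ii). So these functions, if there are any, form a chain on $(\{t_1,\dots,t_{n-1}\},t_n)$ with $\theta=\infty$.

For (b), write $p=\sum x_jg_j$ with $x_j\ge0$ and $\sum x_j/t_j=1$, and put $x_0=\langle y-p,p\rangle$. The condition on $p$ says that $\langle y-p,t_jg_j\rangle\ge x_0$ for all $j$, with equality when $x_j>0$. Equivalently,
$$s(t)=\frac{x_0}{t}+\sum_j\frac{x_j}{t+t_j}$$
satisfies $s(t_j)\le\langle y,g_j\rangle$, with equality when $x_j>0$. The relative interior of each face contains at most one such $p$, and $x_0$ is determined by $p$. After subtracting one of these functions from all of them, we obtain a chain with $\theta=0$.

In both cases the chain has at most $2^n$ points. The points with $x_n=0$ and those with $s(t_n)=\langle y,g_n\rangle$ provide a frame with at most two runs, so $\mu\le n-1$. By Proposition 4.4, the chain has at most $46\,W(n-1)+11$ points. Since $46\,W(n-1)+13\le46\,W(n)$, this proves (b), and Proposition 1.3 gives (a). □

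## 5. The bilinear case

Seeger [10] also considers multilinear forms with one cone for each argument. For a bilinear form $\Phi$ and cones $P,Q$, the critical values are the cone-constrained singular values of Seeger and Sossa [8]. They are the values of $\Phi(u,v)/(\|u\|\|v\|)$ at its first-order stationary points for minimization over nonzero $u\in P$ and $v\in Q$. The collapse in Theorem 1.1 has no analogue when both cones have the same dimension.

**Proposition 5.1.** *Let $P,Q$ be simplicial cones of dimension $k+1\ge2$. Some bilinear form has at least $\binom{k}{\lfloor k/2\rfloor}$ critical values relative to $(P,Q)$.*

**Proof.** Let $\alpha_0,\dots,\alpha_k$ and $\beta_0,\dots,\beta_k$ be the coordinates of $u$ and $v$ with respect to the generators. Put $l=\lfloor k/2\rfloor$ and
$$\Phi=\sum_{i=1}^k(\alpha_i\beta_0+\alpha_0\beta_i-\alpha_i\beta_i)-l\,\alpha_0\beta_0.$$
We work in the chart $\alpha_0=\beta_0=1$. For $I\subset\{1,\dots,k\}$ with $|I|=l$, let $(u_I,v_I)$ have $\alpha_i=\beta_i=[i\in I]$ for $i\ge1$. At this point $\Phi$ vanishes. Its partial derivatives are $0$ on $I$ and $1$ off $I$, and its Hessian in the variables indexed by $I$ is nonsingular. Up to a positive factor, the same holds for $\Phi/(\|u\|\|v\|)$.

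By the implicit function theorem, all these stationary points persist when $\varepsilon\beta_0\sum_{i\ge1}c_i\alpha_i$ is added to $\Phi$. Their values become
$$\frac{\varepsilon}{\|u_I\|\|v_I\|}\sum_{i\in I}c_i+O(\varepsilon^2).$$
These are distinct for generic $c$ and small $\varepsilon\ne0$. □

For linear forms, one question remains. We do not know whether every simplicial cone has capacity at least a constant times $n\log n$. The proof of Theorem 1.2 uses total positivity to produce the additional solutions of Lemma 2.1 and to continue the recursion, and we have no substitute for it in general.
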